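# GENERIC CUBE ROOT ASYMPTOTICS IN STOCHASTIC PROGRAMMING WITH DISCONTINUOUS INTEGRANDS

Claude

*Autonomous unpublished manuscript*

We study sample mean approximations of stochastic programs over an arbitrary compact subset of $\mathbb R^k$. The integrands may be discontinuous. They are required to be square integrable, of bounded oscillation, and Lipschitz continuous in the mean. If no constraints are estimated, then for almost every linear cost vector the error of the sample solution, multiplied by $n^{1/3}$, converges in distribution. The limit, which may be zero, minimizes the sum of a quadratic form and a Brownian field over a subspace. No smoothness, convexity or second order condition is assumed.

With estimated inequality constraints, the optimal value is asymptotically normal for almost all costs and feasible right hand sides. The cube root law holds for almost all of those parameters at which the true optimal value is differentiable in the right hand side with remainder $o(\|u\|^{4/3})$. The exponent $4/3$ cannot be lowered. Under conditions on the density of the random right hand side, the results apply to mixed-integer recourse and to joint chance constraints.

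**Keywords:** Stochastic integer programming, chance constraints, random sampling, cube root asymptotics, optimal value function, metric differentiability, asymptotic distribution.

## 1. Introduction

A stochastic program is usually solved by replacing expectations with sample means, and one would like to know the distribution of the resulting error. Consider the program

$$(\mathbf P_{b,c})\qquad \begin{array}{lll}\text{minimize}& c\cdot x+f_0(x),& x\in S,\\ \text{subject to}& f_i(x)\leqslant b_i,& i=1,\dots,r,\end{array}$$

where $S\subset\mathbb R^k$ is nonempty and compact and $f_i(x)=E\{g_i(x,\omega)\}$. Constraints that are known exactly, including integrality, are incorporated in $S$. The case $r=0$ is allowed. From an iid sample $\omega_1,\dots,\omega_n$ we form the functions $\psi_{in}(x)=n^{-1}\sum_{j=1}^n g_i(x,\omega_j)$ and the program

$$(\hat{\mathbf P}_n)\qquad \begin{array}{lll}\text{minimize}& c\cdot x+\psi_{0n}(x),& x\in S,\\ \text{subject to}& \psi_{in}(x)\leqslant b_i,& i=1,\dots,r.\end{array}$$

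The optimal values of the two programs are denoted by $\varphi_0$ and $\hat\varphi_n$, and their optimal solutions by $x_0$ and $\hat x_n$.

Shapiro [19] obtained the limit distribution of $\hat\varphi_n$ by a delta method. His treatment of estimated constraints requires either convexity, or smoothness together with unique multipliers. He also pointed out that the method has difficulty with $\hat x_n$ when the integrands are not differentiable, as in programs with recourse. In two basic models of the subject, integer recourse and chance constraints, the integrands are not even continuous.

For discontinuous integrands and fixed feasible sets, limit theorems for $\hat\varphi_n$ are given in [7,15]. The fundamental result on $\hat x_n$ is the cube root theorem of Kim and Pollard [11]; see [13,16] for developments in stochastic programming. That theorem assumes that $x_0$ is an interior point, that the expected objective has a nonsingular Hessian there, and that the rescaled covariances of the integrand converge. These are hypotheses about an unknown point. Moreover, the solution of a stochastic program is often on the boundary of the feasible set or at a kink of the objective.

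We show that for almost every cost vector none of these hypotheses is needed. Our conditions on the integrands, listed in assumption A below, are square integrability, bounded oscillation, and a Lipschitz bound on the *expected* local oscillation. If $r=0$, then for almost every $c$,

$$n^{1/3}(\hat x_n-x_0)\xrightarrow{D}\operatorname*{argmin}_{h\in L}\{Q(h)+W(h)\}.\tag{1.1}$$

Here $L$ is a linear space, $Q$ is a positive definite quadratic form on $L$, and $W$ is a Gaussian process whose restriction to each line is a multiple of Brownian motion. For $r>0$ the same holds at almost every $(b,c)$ that satisfies one further condition, assumption R, on the true optimal value as a function of $b$.

Section 2 contains two differentiation theorems, which produce $Q$ and $W$. Section 3 establishes asymptotic normality of $\hat\varphi_n$ for almost all parameters, without assumption R. Section 4 gives the main theorem, the asymptotic bias when $r=0$, and two counterexamples. Section 5 verifies the assumptions for standard models. The results concern almost all parameters and say nothing about a prescribed cost vector. When the limit in (1.1) is zero, we do not determine the exact rate.

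Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and "almost every" refers to Lebesgue measure. The letter $C$ denotes constants independent of $n$. The estimators and the suprema over subsets of $S$ are assumed to be measurable. Statements about auxiliary points chosen in the proofs are understood in outer probability.

## 2. General framework

**ASSUMPTION A**

There are positive constants $M$ and $K$ such that each $g=g_i$, $i=0,\dots,r$, has the following properties.

(A1) For every $x\in S$, the function $g(x,\cdot)$ is measurable and square integrable.

(A2) $|g(x,\omega)-g(y,\omega)|\leqslant M$ for all $x,y\in S$ and all $\omega$.

(A3) For all $x\in S$ and $\delta>0$,
$$E\Big\{\sup_{y\in S,\ \|y-x\|\leqslant\delta}|g(y,\omega)-g(x,\omega)|\Big\}\leqslant K\delta .$$

We call (A3) *Lipschitz continuity in the mean*. It permits jumps, provided a jump falls within distance $\delta$ of a given point with probability $O(\delta)$. Conditions of this type are familiar from [1,11]. It implies that the functions $f_i$ are Lipschitz continuous. Any linear combination of the $g_i$ satisfies assumption A with other constants.

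Write $f=(f_1,\dots,f_r)$ and $\psi_n=(\psi_{1n},\dots,\psi_{rn})$. Let $\mathscr B$ be the open set of vectors $b$ such that $f(x)<b$ for some $x\in S$. It contains almost every $b$ for which the program is feasible, since each line parallel to $\mathbf 1$ contains at most one feasible $b$ outside $\mathscr B$. For $r=0$ the parameter $b$ is omitted.

Let $v(b,c)$ be the optimal value of $(\mathbf P_{b,c})$. On $\mathscr B\times\mathbb R^k$ this function is finite and lower semicontinuous. It is nonincreasing in $b$, and concave and Lipschitz continuous in $c$. Every optimal solution is a supergradient of $v(b,\cdot)$ at $c$.

**ASSUMPTION R** (at the point $(b,c)$)

There is a vector $\lambda\in\mathbb R^r$ such that, as $u\to0$,
$$v(b+u,c)=v(b,c)-\lambda\cdot u+o(\|u\|^{4/3}).\tag{2.1}$$

The assumption is vacuous for $r=0$, and it holds wherever $v(\cdot,c)$ is twice differentiable. The exponent arises because sampling moves the right hand side by $O_p(n^{-1/2})$, while competing solutions differ in value by amounts of order $n^{-2/3}$.

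**THEOREM 2.1**

Let $f_0,\dots,f_r$ be continuous on $S$. For almost every $(b,c)\in\mathscr B\times\mathbb R^k$ satisfying assumption R, there are a vector $x_0$ and a symmetric positive semidefinite matrix $H$ such that, as $(u,w)\to0$,
$$v(b+u,c+w)=v(b,c)-\lambda\cdot u+x_0\cdot w-\tfrac12w\cdot Hw+o\big(\|u\|^{4/3}+\|w\|^2\big).\tag{2.2}$$

The proof is in the appendix. For $r=0$ this is Alexandrov's theorem that a concave function has a second order expansion almost everywhere [8, section 6.4]. Krylov [14] has a related expansion, of first order in the monotone variable, for functions convex in some variables and monotone in one other.

Generic second order conditions are known for smooth programs [20] and semialgebraic programs [6]. Such structure is used in [4] to prove asymptotic normality for smooth sample functions. Here we obtain the second order information from (2.2) by conjugacy, as is customary in convex analysis.

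Let $L$ be the range of $H$, let $H^+$ be the Moore–Penrose inverse, and put
$$Q(h)=\sup_w\{-w\cdot h-\tfrac12w\cdot Hw\}=\begin{cases}\tfrac12h\cdot H^+h,&h\in L,\\+\infty,&h\notin L.\end{cases}$$
Call a pair $(x,u)$ *admissible* if $x\in S$ and $f(x)\leqslant b+u$, and define its excess by
$$e(x,u)=c\cdot x+f_0(x)+\lambda\cdot u-v(b,c).$$
An admissible pair satisfies $(c+w)\cdot x+f_0(x)\geqslant v(b+u,c+w)$. Hence (2.2) gives
$$e(x,u)+w\cdot(x-x_0)\geqslant-\tfrac12w\cdot Hw+o\big(\|u\|^{4/3}+\|w\|^2\big).\tag{2.3}$$
The remainder does not depend on $x$, and equality holds when $x$ solves $(\mathbf P_{b+u,c+w})$.

**LEMMA 2.1**

Suppose that the $f_i$ are continuous and (2.2) holds. Then $x_0$ is the only optimal solution of $(\mathbf P_{b,c})$, and:

(i) There is $\alpha>0$ such that $e(x,u)\geqslant\alpha\|x-x_0\|^2-\|u\|^{4/3}$ for all admissible pairs with $u$ sufficiently small.

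(ii) Let $t_n\to0^+$, $u_n=O(t_n^{3/2})$ and $w_n\to w$, and let $x_n$ solve $(\mathbf P_{b+u_n,c+t_nw_n})$. Then, with $h=-Hw$,
$$t_n^{-1}(x_n-x_0)\to h,\qquad t_n^{-2}e(x_n,u_n)\to Q(h).$$

*Proof*

In (2.3) take $w=-\kappa(x-x_0)$ with $\kappa>0$. Since $S$ is bounded, for small $\kappa$ and $u$ the remainder is at most $\|u\|^{4/3}+\|w\|^2$ in absolute value. This gives (i) with $\alpha=\kappa-\kappa^2(1+\|H\|/2)$. Optimal solutions exist by compactness, and (i) with $u=0$ shows that they all equal $x_0$.

For (ii) consider the concave functions
$$q_n(z)=t_n^{-2}\big[v(b+u_n,c+t_nz)-v(b,c)+\lambda\cdot u_n-t_nx_0\cdot z\big].\tag{2.4}$$
They converge to $-\frac12z\cdot Hz$, and $t_n^{-1}(x_n-x_0)$ is a supergradient of $q_n$ at $w_n$. Such supergradients converge to the gradient of a differentiable limit [18, theorem 24.5], here $-Hw$. The case of equality in (2.3) then gives $t_n^{-2}e(x_n,u_n)\to\frac12w\cdot Hw=Q(h)$. □

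The next theorem supplies the limiting covariance. The point $x_0$ may stay in a null subset of $\mathbb R^k$ as $c$ varies, so a statement about almost every $x$ would not suffice.

**THEOREM 2.2**

Suppose that assumption A holds. For almost every $(b,c)$ as in theorem 2.1, put
$$\ell(x,\omega)=g_0(x,\omega)+\sum_{i=1}^r\lambda_ig_i(x,\omega).\tag{2.5}$$
Then there is a continuous function $\Gamma:L\to[0,\infty)$, with $\Gamma(sh)=|s|\Gamma(h)$ for real $s$, such that
$$t_n^{-1}E\big\{[\ell(x_n,\omega)-\ell(x_n',\omega)]^2\big\}\to\Gamma(h-h')\tag{2.6}$$
whenever $t_n\to0^+$, $x_n,x_n'\in S$, $t_n^{-1}(x_n-x_0)\to h\in L$ and $t_n^{-1}(x_n'-x_0)\to h'\in L$.

The map $x\mapsto\ell(x,\cdot)$ may be nowhere differentiable as a map into $L^1$ or $L^2$. The proof, given in the appendix, writes the mean square in (2.6) as a difference of two Lipschitz metrics and applies Kirchheim's differentiation theorem [12] to each.

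By lemma 2.1(ii), every $h\in L$ is a limit of the kind appearing in (2.6). Therefore
$$\tfrac12\big[\Gamma(h)+\Gamma(h')-\Gamma(h-h')\big]$$
is a limit of positive semidefinite kernels. Let $W$ be the centered Gaussian process on $L$ with this covariance. Then $W(0)=0$ and $E[W(h)-W(h')]^2=\Gamma(h-h')$. By Kolmogorov's criterion we may take $W$ to have continuous paths.

We also need two standard bounds, whose derivation is recalled in the appendix.

**LEMMA 2.2**

Let $g$ satisfy (A1)–(A3), let $x_0\in S$, and put
$$Z_n(x)=n^{-1/2}\sum_{j=1}^n[g(x,\omega_j)-Eg(x,\omega)],\qquad S_R=\{x\in S:\|x-x_0\|\leqslant R\}.$$
There is $C=C(k,M,K)$ such that, for $0<\delta\leqslant R$,
$$E\sup_{x\in S_R}|Z_n(x)-Z_n(x_0)|^2\leqslant CR,\tag{2.7}$$
$$E\sup_{\substack{x,y\in S_R\\ \|x-y\|\leqslant\delta}}|Z_n(x)-Z_n(y)|\leqslant C\Big(\delta\log\frac{2R}{\delta}\Big)^{1/2}+Cn^{-1/2}\log\frac{2R}{\delta}.\tag{2.8}$$

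To connect the two programs, define
$$U_n(x)=f(x)-\psi_n(x),\qquad \Delta_n(x)=n^{-1}\sum_{j=1}^n\ell(x,\omega_j)-E\ell(x,\omega).$$
By (A1) and (2.7), both are $O_p(n^{-1/2})$ uniformly on $S$. A point $x$ is feasible for $(\hat{\mathbf P}_n)$ exactly when $(x,U_n(x))$ is admissible, and
$$c\cdot x+\psi_{0n}(x)=\varphi_0+e(x,U_n(x))+\Delta_n(x).\tag{2.9}$$
These definitions and this identity make sense for any vector $\lambda$.

## 3. Asymptotics of the optimal value

The following result extends formula (3.9) of [19], for almost all parameters, to programs that are neither convex nor smooth. The multiplier is defined through the optimal value and not through optimality conditions.

**THEOREM 3.1**

Suppose that assumption A holds. For almost every $(b,c)\in\mathscr B\times\mathbb R^k$, the program $(\mathbf P_{b,c})$ has a unique optimal solution $x_0$, and $v(\cdot,c)$ is differentiable at $b$. With $\lambda=-\nabla_bv(b,c)$ in (2.5),
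$$\hat\varphi_n=\varphi_0+\Delta_n(x_0)+o_p(n^{-1/2}).$$
Consequently $n^{1/2}(\hat\varphi_n-\varphi_0)\xrightarrow{D}N(0,\sigma^2)$, where $\sigma^2=\operatorname{Var}\{\ell(x_0,\omega)\}$.

*Proof*

A real function that is monotone in each variable is differentiable almost everywhere [3], and so is a concave function. By Fubini's theorem we may thus suppose that $v(\cdot,c)$ is differentiable at $b$ and that $v(b,\cdot)$ is differentiable at $c$. The latter makes $x_0$ unique. Compactness and continuity then give the following property:

$(*)$ If $(x_j,u_j)$ are admissible, $u_j\to0$ and $\limsup[c\cdot x_j+f_0(x_j)]\leqslant\varphi_0$, then $x_j\to x_0$.

Fix $\epsilon>0$, put $u_n=U_n(x_0)-\epsilon n^{-1/2}\mathbf 1$, and let $x_n$ solve $(\mathbf P_{b+u_n,c})$. Differentiability in $b$ gives $e(x_n,u_n)=o_p(n^{-1/2})$, and $(*)$ gives $x_n\to x_0$ in probability. By (2.7), the values of $U_n$ and $\Delta_n$ at $x_n$ differ from their values at $x_0$ by $o_p(n^{-1/2})$. So with probability tending to one $u_n\leqslant U_n(x_n)$, and $x_n$ is feasible for $(\hat{\mathbf P}_n)$. By (2.9),
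$$\hat\varphi_n\leqslant\varphi_0+\Delta_n(x_0)+\epsilon n^{-1/2}\lambda\cdot\mathbf 1+o_p(n^{-1/2}).$$

Now let $y_n$ be feasible for $(\hat{\mathbf P}_n)$ and optimal within $1/n$. The last inequality and $(*)$ imply that $y_n\to x_0$ in probability, so $\Delta_n(y_n)=\Delta_n(x_0)+o_p(n^{-1/2})$. Every admissible pair satisfies
$$e(x,u)\geqslant v(b+u,c)-v(b,c)+\lambda\cdot u=o(\|u\|).$$
Applying (2.9) at $y_n$ we obtain $\hat\varphi_n\geqslant\varphi_0+\Delta_n(x_0)-o_p(n^{-1/2})$. Since $\epsilon$ is arbitrary, the theorem follows. □

## 4. Asymptotics of optimal solutions

The infimum in $(\hat{\mathbf P}_n)$ need not be attained. We let $\hat x_n\in S$ be any estimator that is feasible with probability tending to one and satisfies
$$c\cdot\hat x_n+\psi_{0n}(\hat x_n)\leqslant\hat\varphi_n+o_p(n^{-2/3}).\tag{4.1}$$
Our main result is the following. It is proved in the appendix.

**THEOREM 4.1**

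Suppose that assumption A holds. For almost every $(b,c)\in\mathscr B\times\mathbb R^k$ satisfying assumption R, and in particular for almost every $c$ when $r=0$, the following statements are true.

(i) With probability one, $Q+W$ has a unique minimizer $\hat h$ on $L$. Denote the minimum by $V$.

(ii) For every estimator $\hat x_n$ as above,
$$\Big(n^{1/2}\Delta_n(x_0),\ \ n^{1/3}(\hat x_n-x_0),\ \ n^{2/3}\big[\hat\varphi_n-\varphi_0-\Delta_n(x_0)\big]\Big)\xrightarrow{D}(Z,\hat h,V),$$
where $Z\sim N(0,\sigma^2)$ is independent of $W$.

(iii) If $\Gamma$ vanishes identically on $L$, then $\hat h=0$ and $V=0$. Otherwise $\hat h\neq0$ and $V<0$ with probability one.

Thus the error in the solution is asymptotically independent of the leading error in the value. A classical instance of the two rates is the shortest interval containing half of a sample. This is a chance constrained program whose value converges at rate $n^{-1/2}$ [9] and whose solution converges at rate $n^{-1/3}$ [11].

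For a fixed feasible set we can also compute the bias of $\hat\varphi_n$ and the expected loss from using $\hat x_n$.

**THEOREM 4.2**

Let $r=0$, suppose that assumption A holds, and let the tolerance in (4.1) be nonrandom. For almost every $c$, the number $\kappa=EQ(\hat h)$ is finite and
$$E\{c\cdot\hat x_n+f_0(\hat x_n)\}=\varphi_0+\kappa n^{-2/3}+o(n^{-2/3}),$$
$$E\hat\varphi_n=\varphi_0-3\kappa n^{-2/3}+o(n^{-2/3}).$$

The proof is in the appendix. When $\kappa>0$, the bias is asymptotically three times the expected loss, whatever the program. For one dimensional Brownian motion with parabolic drift the underlying identity is known; see [10].

The following examples show that the exponent in assumption R and the first power in (A3) both matter. In both, $\rho_j=2^{-4^j}$ for $j\geqslant1$.

**EXAMPLE 4.1**

*For any $\gamma\in(1,4/3)$, theorem 4.1 fails on an open set of parameters if the remainder in (2.1) is only required to be $O(\|u\|^\gamma)$.*

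Put
$$G(y,s)=-\tfrac12s^2+\sum_j2^{-j-2}\rho_j^{\gamma}\sin\big(y/\rho_j+s/\rho_j^{\gamma/2}\big).$$
Then $G_{ss}\leqslant-3/4$ and $|G_y|\leqslant1/4$, and $G_y$ is Hölder continuous in $y$ with exponent $\gamma-1$. On $S=[-2,2]^2$, with decision $(x,y)$, take
$$g_0=\max_s\{G(y,s)-sx\},\qquad g_1=y+\omega,\qquad\omega\sim N(0,1).$$
Both integrands are Lipschitz continuous, and assumption A holds.

Let $|b|<1$, $|c_1|<1$ and $c_2<-1$. By conjugacy, the minimum of $c_1x+g_0$ over $x$ equals $G(y,c_1)$. It is attained only at
$$X(y)=-c_1+\sum_j2^{-j-2}\rho_j^{\gamma/2}\cos\big(y/\rho_j+c_1/\rho_j^{\gamma/2}\big).$$
The optimal $y$ is the largest feasible one. Hence $v(b,c)=G(b,c_1)+c_2b$, and the remainder in (2.1) is $O(|u|^\gamma)$.

With probability tending to one, the first coordinate of the sample solution is $X(b-\bar\omega_n)$, where $\bar\omega_n$ is the sample mean. For $n=\rho_j^{-2}$ we have $\bar\omega_n=\rho_jN$ with $N$ standard normal, and for certain constants $\theta_j$,
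$$X(b-\bar\omega_n)-X(b)=2^{-j-2}\rho_j^{\gamma/2}\big[\cos(\theta_j-N)-\cos\theta_j\big]+O_p(\rho_j^{3/4}).$$
Indeed, the earlier terms of the series contribute at most $|N|\rho_j/\rho_{j-1}$, and the later ones at most $\rho_{j+1}^{\gamma/2}$. The bracket is bounded away from zero in probability, uniformly in $\theta_j$. Since $n^{1/3}=\rho_j^{-2/3}$ and $\gamma/2<2/3$, the sequence $n^{1/3}(\hat x_n-x_0)$ is not tight.

**EXAMPLE 4.2**

*Theorem 4.1 fails on an open set of costs if the supremum in (A3) is replaced by its square.*

Let $r=0$, $S=[-1,1]$ and
$$g_0(x,\omega)=\tfrac12x^2+\sum_j\rho_j^{1/2}\cos(x/\rho_j+\theta_j),$$
where $\omega=(\theta_j)$ consists of independent uniform phases. This function is Hölder continuous with exponent $1/2$, uniformly in $\omega$. So the modified condition holds, and it is all that the proof of lemma 2.2 uses of (A3).

For $|c|<1$ we have $x_0=-c$ and $Q(h)=h^2/2$, while
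$$t^{-1}E[g_0(x_0+th,\omega)-g_0(x_0+th',\omega)]^2=t^{-1}\sum_j\rho_j\big[1-\cos(t(h-h')/\rho_j)\big].$$
This tends to $1-\cos(h-h')$ along $t=\rho_j$, and to zero along $t=\rho_j^2$.

The proof of theorem 4.1 applies to $\hat x_n$ along each of these subsequences, with $t=n^{-1/3}$. Along the second, $n^{1/3}(\hat x_n-x_0)\to0$ in probability. Along the first, its weak limit points minimize $h^2/2+N_1(\cos h-1)+N_2\sin h$, where $N_1,N_2$ are independent $N(0,\frac12)$ variables. Such minimizers are almost surely nonzero. Hence there is no limit distribution for any $c\in(-1,1)$.

## 5. Integer recourse and chance constraints

Let $\omega=(\zeta,T)$, where $\zeta\in\mathbb R^m$ and $T$ is a bounded random $m\times k$ matrix. Suppose that, given $T$, the vector $\zeta$ has a density satisfying
$$p(z\mid T)\leqslant C(1+\|z\|)^{-m-1}.\tag{5.1}$$
The density need not be continuous. We consider integrands $g(x,\omega)=\Phi(\zeta-Tx)$, where $\Phi$ is a Borel function such that, for some $a\in\mathbb R^m$ and all $z,z'$,
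$$\begin{gathered}|\Phi(z)-\Phi(z')|\leqslant C(1+\|z-z'\|),\\ \Phi(z+sa')\leqslant\Phi(z)+Cs\quad\text{whenever } s\geqslant0,\ \|a'-a\|\leqslant1.\end{gathered}\tag{5.2}$$

The first example is the mixed-integer recourse function
$$\Phi(z)=\min\{q\cdot y+q'\cdot y':Dy+D'y'=z,\ y\geqslant0\text{ integer},\ y'\geqslant0\},\tag{5.3}$$
where $D$ and $D'$ are rational and $\Phi$ is assumed finite everywhere. The first inequality in (5.2) is a theorem of Blair and Jeroslow [2]. For the second, note that countably many translates of the cone $\{D'y':y'\geqslant0\}$ cover $\mathbb R^m$. The cone therefore contains a ball of radius one, with some center $a$. The points of this ball are of the form $D'y'$ with $y'\geqslant0$ bounded, and adding $sy'$ to an optimal recourse decision gives the inequality.

The second example is a joint chance constraint
$$\operatorname{Prob}\{\zeta_j\leqslant(Tx)_j\text{ for all }j\in J_i\}\geqslant1-b_i,\tag{5.4}$$
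where $J_i\subset\{1,\dots,m\}$. Here $\Phi(z)$ is the indicator of $\max_{j\in J_i}z_j>0$. It is bounded and nondecreasing, so (5.2) holds with $a=-\mathbf 1$.

**LEMMA 5.1**

Under (5.1) and (5.2), the integrand $\Phi(\zeta-Tx)$ satisfies (A2) and (A3) on every compact set $S$.

*Proof*

Condition (A2) is immediate, so it suffices to prove (A3) for small $\delta$. If $\|z'-z\|\leqslant s\leqslant1$, then (5.2) gives
$$\Phi(z+sa)-Cs\leqslant\Phi(z')\leqslant\Phi(z-sa)+Cs.$$
Thus the oscillation of $\Phi$ on the ball of radius $s$ about $z$ is at most $\Phi(z-sa)-\Phi(z+sa)+2Cs$.

The integral of this bound over any unit cube $I$ is $O(s)$, uniformly in $I$. To see this, subtract from $\Phi$ its value at the center of $I$. The resulting function is uniformly bounded on the cubes $I-sa$ and $I+sa$, whose symmetric difference has volume $O(s)$.

By (5.1), the suprema of $p(\cdot\mid T)$ over the cubes of the integer lattice have a bounded sum. Taking $s=\delta\sup\|T\|$ gives (A3). □

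**LEMMA 5.2**

Let $f_0,\dots,f_r$ be continuous. Assumption R holds at almost every $(b,c)\in\mathscr B\times\mathbb R^k$ in each of the following cases.

(i) $S$ is a finite union of compact convex sets. On each of them $f_0$ is convex and, for every $i\geqslant1$, either $f_i$ is convex or $1-f_i$ is nonnegative and log-concave.

(ii) $S$ and the $f_i$ are definable in an o-minimal structure. This holds, for example, if $S$ is semialgebraic and the $f_i$ are real analytic near $S$.

*Proof*

Fix $c$. In case (i) let $v_j(b)$ be the optimal value over the $j$th convex piece. A constraint of the second type is redundant for $b_i>1$. For $b_i<1$ it is a convex constraint with right hand side $-\log(1-b_i)$. Thus, off the hyperplanes $b_i=1$, the function $v_j$ is locally an extended real valued convex function in smooth coordinates.

By Alexandrov's theorem, for almost every $b$ each $v_j$ is either infinite near $b$ or has a second order expansion at $b$. If two of the functions are differentiable at a density point of the set where they coincide, their gradients there are equal. It follows that $v=\min_jv_j$ satisfies (2.1) almost everywhere, with remainder $O(\|u\|^2)$.

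In case (ii) the function $v(\cdot,c)$ is definable, and hence of class $C^2$ outside a closed null set [5]. In both cases Fubini's theorem completes the proof. □

**THEOREM 5.1**

The conclusions of theorems 3.1 and 4.1 hold for almost every $(b,c)\in\mathscr B\times\mathbb R^k$ in each of the following models.

(i) *Mixed-integer recourse.* Here $r=0$, $S$ is any compact set, and $g_0=\Phi(\zeta-Tx)$ with $\Phi$ as in (5.3). The matrix $T$ is bounded, $E\|\zeta\|^2<\infty$, and (5.1) holds. Theorem 4.2 applies as well.

(ii) *Joint chance constraints.* The set $S$ is a finite union of compact convex sets, and $g_0$ is a nonrandom convex function on $\mathbb R^k$. The constraints are (5.4), $T$ is fixed, and $\zeta$ has a log-concave density.

(iii) *Both together.* The set $S$ is compact and semialgebraic, $g_0$ is as in (i), and the constraints are (5.4). The matrix $T$ is fixed, and the law of $\zeta$ is a finite mixture of nondegenerate normal distributions.

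*Proof*

Log-concave densities are bounded and decay exponentially, so (5.1) holds in all three cases. Condition (A1) follows from the linear growth of $\Phi$, and (A2) and (A3) follow from lemma 5.1. A finite convex $g_0$ is Lipschitz continuous on $S$.

In case (i) assumption R is vacuous. In case (ii) the probabilities in (5.4) are log-concave in $x$ by Prékopa's theorem [17], so lemma 5.2(i) applies. In case (iii) each $f_i$ has the form $\int\Phi(z)p(z+Tx)\,dz$ and is real analytic, so lemma 5.2(ii) applies. □

There is a simple sufficient condition for the rate $n^{-1/3}$ to be exact. Suppose that $T$ is fixed, that $p$ is locally bounded away from zero, and that $\ell(x,\omega)=\Phi(\zeta-Tx)$, where $\Phi$ is a linear combination of functions satisfying (5.2). Since lemma 5.1 applies on a ball containing a neighborhood of $S$, for $h\in L$ we have
$$\Gamma(h)=\lim_{t\to0^+}t^{-1}\int[\Phi(z-tTh)-\Phi(z)]^2p(z+Tx_0)\,dz.$$
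Consider a line parallel to $Th$ on which $\Phi$ has distinct one-sided limits at some point. The integral over this line, divided by $t$, has a positive lower limit. If such lines form a family of positive measure, Fatou's lemma gives $\Gamma(h)>0$.

For instance, take $S=[0,1]$, $\zeta\sim N(0,1)$ and $g_0=\max\{\lceil\zeta-x\rceil,0\}$. Then $f_0(x)=\sum_{j\geqslant0}\operatorname{Prob}\{\zeta>x+j\}$ has a positive second derivative on $S$. For an interval of costs we therefore have $L=\mathbb R$ and $\Gamma\neq0$.

## Appendix

*Proof of theorem 2.1*

By the theorems of Alexandrov and Fubini, for almost every $(b,c)$,
$$v(b,c+w)=v(b,c)+x(b,c)\cdot w-\tfrac12w\cdot H(b,c)w+o(\|w\|^2),\tag{1a}$$
with $H(b,c)$ positive semidefinite. At such a point $x(b,c)$ is the unique optimal solution.

The sets where (1a) or (2.1) holds are Borel, and so are the coefficients $x$, $H$ and $\lambda$. Indeed, the coefficients are limits of difference quotients. The remainders need only be examined at rational $w$ and $u$, by continuity in $w$ and monotonicity in $u$.

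By the theorems of Egorov and Lusin, the set where both expansions hold is, up to a null set, a countable union of compact sets $F$ on which $x$, $H$ and $\lambda$ are continuous and both remainder estimates are uniform. For almost every $(b,c)\in F$, the origin is a density point of each of the sets
$$A=\{w:(b,c+w)\in F\},\qquad A'=\{u:(b+u,c)\in F\}.$$
Fix such a point, and put $x_0=x(b,c)$ and $H=H(b,c)$. If $r=0$ there is nothing more to prove.

For $w\in A$ and $u\in A'$ let
$$\Lambda(w)=\lambda(b,c+w)-\lambda(b,c),\qquad X(u)=x(b+u,c)-x(b,c).$$
We evaluate the mixed difference
$$v(b+u,c+w)-v(b+u,c)-v(b,c+w)+v(b,c)$$
in two ways, as $(u,w)\to0$. By (2.1) at $(b,c+w)$ and $(b,c)$, it equals $-\Lambda(w)\cdot u+o(\|u\|^{4/3})$. By (1a) at $(b+u,c)$ and $(b,c)$, and by continuity of $H$ on $F$, it equals $X(u)\cdot w+o(\|w\|^2)$. Therefore
$$\Lambda(w)\cdot u+X(u)\cdot w=o\big(\|u\|^{4/3}+\|w\|^2\big).\tag{2a}$$

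Let $m(t)$ be the supremum of $\|\Lambda(w)\|$ over $w\in A$ with $\|w\|\leqslant t$. Let $m'(s)$ be the supremum of $\|X(u)\|$ over $u\in A'$ with $\|u\|\leqslant s$. Since the origin is a density point of $A$, for all small $t$ and all vectors $z$,
$$\sup\{z\cdot w:w\in A,\ \|w\|\leqslant t\}\geqslant\tfrac34t\|z\|.$$
The same is true of $A'$. Put $s=t^{3/2}$ and apply (2a) for $\|u\|\leqslant s$, first with $\|w\|\leqslant t$ and then with $\|w\|\leqslant4t$. We get
$$\tfrac34s\,m(t)\leqslant t\,m'(s)+o(t^2),\qquad 3t\,m'(s)\leqslant s\,m(4t)+o(t^2).$$
Hence $m(t)\leqslant\frac49m(4t)+o(t^{1/2})$. In terms of $\mu(t)=t^{-1/2}m(t)$ this reads
$$\mu(t)\leqslant\tfrac89\mu(4t)+o(1).$$
Since $m$ is bounded, iteration shows that $\mu$ is bounded near zero. Taking upper limits then shows that $\mu(t)\to0$. Thus $\Lambda(w)=o(\|w\|^{1/2})$.

Now apply (2.1) at $(b,c+w)$ and (1a) at $(b,c)$, and use the inequality $\|w\|^{1/2}\|u\|\leqslant\|w\|^2+\|u\|^{4/3}$. This gives (2.2) for $w\in A$ and *all* small $u$.

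It remains to remove the restriction on $w$. Let $t_n\to0^+$ and $\|u_n\|\leqslant t_n^{3/2}$, and consider the concave functions $q_n$ of (2.4). We have shown that $q_n(z_n)\to-\frac12z\cdot Hz$ whenever $z_n\to z$ and $t_nz_n\in A$. By density, every $z$ is the limit of such a sequence.

Enclosing a given ball in a simplex with vertices of this kind, we see that the $q_n$ are uniformly bounded below on the ball. They are also bounded at a sequence of points tending to its center. Concavity then makes them uniformly bounded and equi-Lipschitz on bounded sets. Hence $q_n(z)\to-\frac12z\cdot Hz$ uniformly on bounded sets. For an arbitrary sequence $(u_n,w_n)\to0$, the choice $t_n^2=\|u_n\|^{4/3}+\|w_n\|^2$ now gives (2.2). □

For the next proof we need the following result of Kirchheim [12, theorem 2]. The version for subsets follows from the one for $\mathbb R^k$ by embedding the image isometrically in $\ell^\infty$ and extending the map coordinatewise.

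**THEOREM A1** (*Metric differentiability*)

Let $\pi$ be a Lipschitz map from a compact set $F'\subset\mathbb R^k$ into a pseudometric space with distance $d$. For almost every $c\in F'$ there is a seminorm $\nu$ on $\mathbb R^k$ such that, for $c+w,c+w'\in F'$,
$$d(\pi(c+w),\pi(c+w'))=\nu(w-w')+o(\|w\|+\|w'\|).$$

*Proof of theorem 2.2*

The mean square increment of a linear combination of the $g_i$ is a quadratic form in the coefficients. By polarization it is enough to prove (2.6) with $\ell$ replaced by each of the finitely many functions $g_i$ and $g_i+g_j$. These do not depend on $(b,c)$. Let $g$ be one of them, and let $M$ bound its oscillation.

Put $\chi(s)=2Ms-s^2$ for $0\leqslant s\leqslant M$, and $\chi(s)=M^2$ for $s>M$. This function is concave and nondecreasing and vanishes at zero, so it is subadditive. Hence
$$d_1(x,y)=E|g(x,\omega)-g(y,\omega)|,\qquad d_2(x,y)=E\chi\big(|g(x,\omega)-g(y,\omega)|\big)$$
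are pseudometrics on $S$. By (A3) both are bounded by $C\|x-y\|$, and by (A2)
$$E[g(x,\omega)-g(y,\omega)]^2=2Md_1(x,y)-d_2(x,y).\tag{3a}$$

Let $F$ be one of the compact sets in the preceding proof. We claim that $x(b,\cdot)$ is Lipschitz continuous on the section $F_b=\{c:(b,c)\in F\}$. Since (1a) is uniform on $F$ and $v(b,\cdot)$ is Lipschitz continuous, there is $C$ such that
$$v(b,c+w)\geqslant v(b,c)+x(b,c)\cdot w-C\|w\|^2$$
for all $(b,c)\in F$ and all $w$. For $c,c'\in F_b$ and $\|z\|=\|c'-c\|$, concavity gives
$$v(b,c'+z)\leqslant v(b,c)+x(b,c)\cdot(c'-c)+x(b,c')\cdot z.$$
Together these yield $[x(b,c)-x(b,c')]\cdot z\leqslant4C\|z\|^2$, which proves the claim.

Apply theorem A1 to the maps $x(b,\cdot):F_b\to(S,d_j)$, $j=1,2$. For each $b$ we obtain seminorms $\nu_1,\nu_2$ at almost every $c\in F_b$. The set of points $(b,c)\in F$ where such seminorms exist is Lebesgue measurable. Indeed, all the maps involved are continuous on $F$, so this set is the projection of a Borel set of tuples $(b,c,\nu_1,\nu_2)$. By Fubini's theorem it has full measure in $F$.

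Fix a point of this set at which the preceding proof applies, and let $t_n,x_n,x_n',h,h'$ be as in (2.6). By density there are $w_n\to-H^+h$ and $w_n'\to-H^+h'$ with $t_nw_n,t_nw_n'\in A$. Lemma 2.1(ii) gives
$$x(b,c+t_nw_n)=x_n+o(t_n),\qquad x(b,c+t_nw_n')=x_n'+o(t_n).$$
Since $d_j(x,y)\leqslant C\|x-y\|$, it follows that $t_n^{-1}d_j(x_n,x_n')\to\nu_j(H^+(h-h'))$. By (3a), the limit (2.6) holds for $g$ with
$$\Gamma(h)=2M\nu_1(H^+h)-\nu_2(H^+h).$$
This function is continuous and has the required homogeneity. □

*Proof of lemma 2.2*

For a class $\mathscr F$ of functions, let $N_{[\,]}(\epsilon)$ be the least number of brackets of $L^2$ size $\epsilon$ that cover it, and put $J(\tau)=\int_0^\tau(1+\log N_{[\,]}(\epsilon))^{1/2}d\epsilon$. We use two bounds on the expected supremum of the absolute value of the empirical process over $\mathscr F$ [21, corollary 19.35 and lemma 19.36]:

- It is at most $CJ(\tau)$ if $\mathscr F$ has an envelope of $L^2$ norm at most $\tau$.
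- It is at most $C[J(\tau)+MJ(\tau)^2\tau^{-2}n^{-1/2}]$ if the members of $\mathscr F$ are bounded by $M$ and have $L^2$ norm less than $\tau$.

The set $S_R$ is covered by at most $(1+2R/s)^k$ balls of radius $s$ with centers in $S_R$. By (A2) and (A3), the supremum in (A3) over such a ball has second moment at most $MKs$. So for the class of differences $g(x,\cdot)-g(y,\cdot)$, $x,y\in S_R$,
$$N_{[\,]}(\epsilon)\leqslant(1+CR/\epsilon^2)^{2k},\qquad J(\tau)\leqslant C\tau[\log(2+R/\tau^2)]^{1/2}.$$
The second bound, with $\tau^2=2MK\delta$, gives (2.8). The first, with $\tau^2=MKR$, shows that $\sup_{S_R}|Z_n(x)-Z_n(x_0)|$ has mean at most $CR^{1/2}$. By the Efron–Stein inequality its variance is at most $2MKR$. This gives (2.7). □

*Proof of theorem 4.1*

Fix $(b,c)$ at which the conclusions of theorems 2.1 and 2.2 hold. Put $t=n^{-1/3}$ and $S^n=t^{-1}(S-x_0)$, and define
$$W_n(h)=t^{-2}[\Delta_n(x_0+th)-\Delta_n(x_0)],\quad h\in S^n,$$
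$$V_n=t^{-2}[\hat\varphi_n-\varphi_0-\Delta_n(x_0)].$$
Note that $n^{-1/2}=t^{3/2}$.

*Step 1: bounds on the local process.* Lemma 2.2 gives
$$E\sup_{\|h\|\leqslant R}W_n(h)^2\leqslant CR,\tag{4a}$$
$$\limsup_{n\to\infty}E\sup_{\substack{\|h\|,\|h'\|\leqslant R\\ \|h-h'\|\leqslant\eta}}|W_n(h)-W_n(h')|\leqslant C\Big(\eta\log\frac{2R}\eta\Big)^{1/2}.\tag{5a}$$
The same bounds hold for the components of $t^{-2}[U_n(x_0+th)-U_n(x_0)]$.

With $\alpha$ as in lemma 2.1, let
$$Y_n=\sup_{h\in S^n}\{|W_n(h)|-\tfrac12\alpha\|h\|^2\}.$$
Apply (4a) and Chebyshev's inequality on the ball $\|h\|\leqslant s^{1/2}$ and on the shells $2^{j-1}s^{1/2}<\|h\|\leqslant2^js^{1/2}$. This gives, for $s>0$,
$$\operatorname{Prob}\{Y_n>s\}\leqslant C\sum_{j\geqslant0}\frac{2^js^{1/2}}{16^js^2}\leqslant Cs^{-3/2}.\tag{6a}$$

*Step 2: finite dimensional distributions.* For each $h\in L$ choose nonrandom points $h_n\in S^n$ converging to $h$, with $h_n=0$ if $h=0$. This is possible by lemma 2.1(ii). Put $D_n=\ell(x_0+th_n,\omega)-\ell(x_0,\omega)$. Then $D_n$ is uniformly bounded, $E|D_n|=O(t)$, and $W_n(h_n)$ is a sum of $n$ independent copies of $t(D_n-ED_n)$. By (2.6), the covariances of the variables $W_n(h_n)$ converge to those of $W$.

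Let $\bar\ell=\ell(x_0,\omega)-E\ell(x_0,\omega)$. For every $\beta>0$,
$$t^{-1/2}E|\bar\ell D_n|\leqslant C\beta t^{1/2}+C\big(E\{\bar\ell^{\,2};|\bar\ell|>\beta\}\big)^{1/2}.$$
So the covariance of $W_n(h_n)$ with $n^{1/2}\Delta_n(x_0)$ tends to zero. By the Lindeberg–Feller theorem, $n^{1/2}\Delta_n(x_0)$ and any finitely many of the $W_n(h_n)$ converge jointly to $Z$ and the corresponding $W(h)$, with $Z$ independent of $W$.

*Step 3: upper bound.* We show that, for each $h\in L$,
$$V_n\leqslant Q(h)+W_n(h_n)+o_p(1).\tag{7a}$$
Write $h=-Hw$, fix $\epsilon>0$, and put
$$u_n=U_n(x_0+th_n)-\epsilon t^2\mathbf 1=O_p(t^{3/2}).$$
With probability tending to one, $(\mathbf P_{b+u_n,c+tw})$ has an optimal solution $x_n$. Lemma 2.1(ii) holds for all sequences, and hence uniformly over $\|u_n\|\leqslant Rt^{3/2}$ for each $R$. Therefore $t^{-1}(x_n-x_0)\to h$ and $t^{-2}e(x_n,u_n)\to Q(h)$ in probability.

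By (5a) for the constraint functions,
$$U_n(x_n)=u_n+\epsilon t^2\mathbf 1+o_p(t^2).$$
So $x_n$ is feasible for $(\hat{\mathbf P}_n)$ with probability tending to one. Moreover,
$$e(x_n,U_n(x_n))=e(x_n,u_n)+\epsilon t^2\lambda\cdot\mathbf 1+o_p(t^2).$$
Now (2.9) and (5a) give $V_n\leqslant Q(h)+\epsilon\lambda\cdot\mathbf 1+W_n(h_n)+o_p(1)$. Since $\epsilon$ is arbitrary, (7a) follows. In particular $V_n\leqslant o_p(1)$.

*Step 4: lower bound and tightness.* Put
$$\hat h_n=t^{-1}(\hat x_n-x_0),\qquad \hat e_n=t^{-2}e(\hat x_n,U_n(\hat x_n)).$$
By (2.9) and (4.1),
$$V_n=\hat e_n+W_n(\hat h_n)+o_p(1).\tag{8a}$$
With probability tending to one the pair $(\hat x_n,U_n(\hat x_n))$ is admissible, and its second component is $O_p(t^{3/2})$. Hence lemma 2.1(i) gives $\hat e_n\geqslant\alpha\|\hat h_n\|^2-O_p(1)$, and (2.3) gives, for each fixed $w$,
$$\hat e_n\geqslant-w\cdot\hat h_n-\tfrac12w\cdot Hw-o_p(1).\tag{9a}$$
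Since $|W_n(\hat h_n)|\leqslant Y_n+\frac12\alpha\|\hat h_n\|^2$ and $V_n\leqslant o_p(1)$, it follows from (6a) and (8a) that $\hat h_n=O_p(1)$. Then $W_n(\hat h_n)$, $\hat e_n$ and $V_n$ are $O_p(1)$ as well.

*Step 5: identification of the limit.* Let $L_*$ be a countable dense subset of $L$. The random elements
$$\big(n^{1/2}\Delta_n(x_0),\ \hat h_n,\ \hat e_n,\ V_n,\ W_n(\hat h_n),\ (W_n(h_n))_{h\in L_*}\big)$$
are tight in a countable product of real lines. Consider any subsequential weak limit
$$\big(Z,\ h^*,\ e^*,\ V^*,\ W^*,\ (W(h))_{h\in L_*}\big).$$
By step 2, the last component extends to the continuous process $W$ and is independent of $Z$. Using (9a) for rational $w$, we get $e^*\geqslant Q(h^*)$. In particular $h^*\in L$.

We claim that $W^*=W(h^*)$. Fix $R>0$, $\epsilon>0$ and $\eta\in(0,1)$. Consider the event that some $h\in L_*$ with $\|h\|<R$ satisfies
$$\|h-h^*\|<\eta\quad\text{and}\quad|W^*-W(h)|>\epsilon.$$
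If $h$ is restricted to a finite subset of $L_*$, the event is open. By the portmanteau theorem and (5a), its probability is then at most $C\epsilon^{-1}[\eta\log((R+2)/\eta)]^{1/2}$. By monotone convergence the same bound holds without the restriction. If $\|h^*\|<R$ and $|W^*-W(h^*)|>\epsilon$, the event occurs for every $\eta$, because $W$ is continuous. Letting $\eta\to0$ proves the claim.

From (7a), (8a) and the density of $L_*$ we now obtain
$$Q(h^*)+W(h^*)\leqslant e^*+W(h^*)=V^*\leqslant\inf_{h\in L}\{Q(h)+W(h)\}.$$
Thus $h^*$ minimizes $Q+W$, the minimum is $V^*$, and $e^*=Q(h^*)$. In particular a minimizer exists almost surely.

*Step 6: uniqueness.* The function $\Gamma^{1/2}$ is subadditive and $\Gamma$ is homogeneous, so $L_0=\{h\in L:\Gamma(h)=0\}$ is a linear space. Almost surely $W$ is invariant under translation by $L_0$. Let $L_1$ be the orthogonal complement of $L_0$ in $L$ with respect to the form $Q$. Every minimizer of $Q+W$ lies in $L_1$, and on $L_1$ all increments of $W$ between distinct points have positive variance.

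A continuous Gaussian process on a $\sigma$-compact metric space with this property almost surely has at most one minimizer [11, lemma 2.6]. This proves (i). It also shows that all the subsequential limits in step 5 have the same law, which proves (ii) and gives $\hat e_n\xrightarrow{D}Q(\hat h)$.

If $L_1=\{0\}$, then $\hat h=0$ and $V=0$. Otherwise the restriction of $W$ to a line through the origin in $L_1$ is a nonzero multiple of Brownian motion. By the local law of the iterated logarithm, $Q+W$ then takes negative values almost surely. This proves (iii). □

*Proof of theorem 4.2*

For $r=0$, the variable $\hat e_n$ equals $n^{2/3}[c\cdot\hat x_n+f_0(\hat x_n)-\varphi_0]$. Lemma 2.1(i) holds on all of $S$ without the term in $u$. It follows from (2.9) that
$$-Y_n\leqslant V_n\leqslant0,\qquad 0\leqslant\hat e_n\leqslant|W_n(\hat h_n)|+o(1)\leqslant Y_n+\tfrac12\hat e_n+o(1).$$
By (6a), the sequences $V_n$ and $\hat e_n$ are uniformly integrable. Hence $E\hat e_n\to\kappa<\infty$. Since $E\Delta_n(x_0)=0$, we also have $n^{2/3}(E\hat\varphi_n-\varphi_0)\to EV$.

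It remains to show that $EV=-3\kappa$. For $s>0$ let $V(s)$ be the minimum of $sQ+W$ over $L$. The processes $W(s^{-2/3}h)$ and $s^{-1/3}W(h)$ have the same law, so $V(s)$ is distributed as $s^{-1/3}V$. On the other hand, $V(s)\leqslant V+(s-1)Q(\hat h)$. Therefore
$$s^{-1/3}EV\leqslant EV+(s-1)\kappa$$
for all $s>0$, with equality at $s=1$. Comparing derivatives at $s=1$ gives $EV=-3\kappa$. □
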